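# Identifying the Class of Operators Realisable in Logic-Based Argumentation under Stable Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

An *operator* maps every finite, possibly inconsistent, propositional knowledge base to a family of its subsets. Which operators can be obtained by instantiating Dung's theory with logical arguments and one attack relation, the same for all knowledge bases? Vesic (2013) raised this question and studied the operator returning maximal consistent subsets. We answer it for stable semantics: an operator is realisable if and only if it satisfies three postulates, none of which refers to attacks. If such an operator always returns at least one set, a single relation realises it under stable, semi-stable and preferred semantics. We deduce that one postulate describes all the behaviours of conflict-dependent attack relations whose stable extensions always exist and have consistent bases. We then examine known operators. If supports need not be minimal, the maximum-cardinality, maximum-weight, lexicographic and globally optimal subsets are realised by a simple explicit relation. If supports must be minimal, each of these operators is unrealisable, for some choice of its parameters, under all six standard semantics. For some priorities, completion-optimal subsets are unrealisable in both cases.

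## 1. Introduction

Dung's (1995) theory is often presented as a common framework for reasoning with conflicting information. To assess this claim, one needs to know which ways of reasoning it can express. We consider the case where the information is a finite set $\Sigma$ of propositional formulae. A way of reasoning is then an *operator*, which says which subsets of $\Sigma$ to keep. An *instantiation* builds all arguments from $\Sigma$, links them by an attack relation and computes extensions. It *realises* the operator if, for every $\Sigma$, the extensions are exactly the sets of arguments built from the kept subsets.

Cayrol (1995) proved that direct undercut realises the *maxi-consistent operator*, which keeps the maximal consistent subsets. Vesic (2013) studied the attack relations sharing this property. He presented that study as a first step towards two larger goals: determining which operators are instantiations of Dung's theory, and describing the instantiations that give consistent results. Correspondences are known for some operators using priorities (Amgoud & Vesic, 2010; Modgil & Prakken, 2013; Bienvenu & Bourgaux, 2020). It is also known that, under rationality postulates, stable extensions come from *some* of the maximal consistent subsets (Amgoud & Besnard, 2013). To our knowledge, no earlier result says which choices of subsets can occur.

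This paper addresses the following questions. Can one tell from an operator alone whether an attack relation realises it? Which behaviours remain possible if results must be consistent? Where do the familiar operators stand?

Our main result, Theorem 1, answers the first question under stable semantics, with no restriction on the operator or on the form of the attack relation. The difficulty is sufficiency. Making the desired sets into extensions is easy, but binary attacks tend to create further extensions, typically with inconsistent bases. We cannot add arguments to destroy them, and every attack chosen for one knowledge base persists in all larger ones. Our construction distributes roles among the arguments sharing a support, so that the operator's own choice on a smaller knowledge base destroys each unwanted extension.

Section 2 recalls the background and Section 3 states the postulates. Section 4 proves that they are necessary. Section 5 proves that they are sufficient, answers the second question for conflict-dependent relations under stable semantics, and extends the answer to three more semantics under a condition on the attack relation. Section 6 treats particular operators. Section 7 discusses related work and what remains open.

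## 2. Basics of Argumentation

We use classical propositional logic over countably many atoms. A *knowledge base* is a finite set of formulae, none of which is a tautology or a contradiction. (Such formulae occur in no minimal support, so argumentation does not see them.) $\mathtt{MC}(\Sigma)$ is the set of maximal consistent subsets of $\Sigma$.

**Definition 1** (Argument). *An argument is a pair $a=(\Phi,\alpha)$, where $\Phi=\mathtt{Supp}(a)$ is a consistent knowledge base and $\Phi\vdash\alpha$. In the* minimal setting, *we also require that no proper subset of $\Phi$ entails $\alpha$. In the* liberal setting, *we do not.*

The minimal setting is that of Besnard and Hunter (2001) and Vesic (2013). Non-minimal supports are used, for instance, by Arieli and Straßer (2015). Our statements hold in both settings unless one is named.

A *support* is a set of the form $\mathtt{Supp}(a)$. In the liberal setting, the supports are the consistent knowledge bases. In the minimal setting, they are those in which no formula follows from the others. In both cases:

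- **(S1)** The empty set, every one-element knowledge base and every subset of a support are supports.
- **(S2)** Every support $\Phi$ is the support of infinitely many arguments, e.g. those with conclusions $\bigwedge\Phi,\ \neg\neg\bigwedge\Phi,\ldots$
- **(S3)** Every consistent knowledge base has a logically equivalent subset which is a support.

We write $\mathtt{Arg}(S)$ for the set of arguments whose support is included in $S$, and $\mathtt{Base}(\mathcal E)$ for the union of the supports of the arguments in $\mathcal E$. By (S1), $\mathtt{Arg}(S)\subseteq\mathtt{Arg}(S')$ if and only if $S\subseteq S'$.

**Definition 2** (Attack relation). *An attack relation $\mathcal R$ is a binary relation on the set of all arguments. For each knowledge base $\Sigma$, it induces by restriction the system $\mathcal F_\Sigma=(\mathtt{Arg}(\Sigma),\mathcal R)$. It is* conflict-dependent *if $\mathtt{Supp}(a)\cup\mathtt{Supp}(b)$ is inconsistent whenever $a\mathcal Rb$.*

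A set attacks an argument if one of its members does.

**Definition 3** (Acceptability semantics). *In a given system, a set $\mathcal E$ is* conflict-free *if it attacks none of its members. It* defends *$a$ if it attacks all attackers of $a$. It is* admissible *if it is conflict-free and defends its members. An admissible set $\mathcal E$ is:*

- complete *if it contains every argument it defends;*
- preferred *if it is a maximal admissible set;*
- stable *if it attacks every argument outside $\mathcal E$;*
- semi-stable *if it is complete and the set of arguments it contains or attacks is maximal among complete sets;*
- grounded *if it is the least complete set;*
- ideal *if it is the greatest admissible set included in all preferred sets.*

$\mathtt{Ext}_x(\mathcal F)$ denotes the set of extensions under semantics $x\in\{c,p,s,ss,g,i\}$. We use the following standard facts, which also hold for infinite systems (Dung, 1995; Caminada, 2006). A conflict-free set attacking all other arguments is stable. A stable extension is a maximal conflict-free set, and it is semi-stable, preferred and complete. If a stable extension exists, every semi-stable extension is stable. We also need a classical property of bipartite graphs.

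**Lemma 1.** *If the arguments of a system can be split into two conflict-free sets, then every admissible set is included in a stable extension.*

*Proof.* Let $\mathcal E$ be admissible. Remove $\mathcal E$ and the arguments it attacks, and let $B_1,B_2$ be what remains of the two sets. By admissibility, there is no attack in either direction between $\mathcal E$ and $B_1\cup B_2$. For $X\subseteq B_1$, let $f(X)$ be the set of members of $B_2$ not attacked by $X$. Define $g$ symmetrically. The map $g\circ f$ is monotone, so it has a fixed point $X$ by the Knaster–Tarski theorem. Then $\mathcal E\cup X\cup f(X)$ is stable. □

## 3. Defining the Problem Setting

**Definition 4** (Operator, realisation). *An operator $O$ assigns to each knowledge base $\Sigma$ a set $O(\Sigma)$ of subsets of $\Sigma$. An attack relation $\mathcal R$ realises $O$ under semantics $x$ if, for every $\Sigma$,*
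$$\mathtt{Ext}_x(\mathcal F_\Sigma)=\{\mathtt{Arg}(S)\mid S\in O(\Sigma)\}.$$
*$O$ is a* selection operator *if $\emptyset\neq O(\Sigma)\subseteq\mathtt{MC}(\Sigma)$ for every $\Sigma$.*

For $O=\mathtt{MC}$, this is Vesic's condition $(\mathtt{MC}\leftrightarrow\mathtt{Ext}_x)$. As in his work, $\mathcal R$ does not depend on $\Sigma$. It may depend on weights or priorities fixed on the language. The next definition extracts from an operator the information that constrains $\mathcal R$.

**Definition 5** (Clash, objection). *Let $O$ be an operator. An* output *is a set belonging to $O(\Sigma)$ for some $\Sigma$. Let $T,U$ be supports, possibly equal, and let $S$ be a knowledge base.*

- *$T$ and $U$* clash *if no output includes $T\cup U$. The set $S$ is* clash-free *if no supports included in it clash.*
- *$S$* prevails over *$T$ if $T\not\subseteq S$ and $S\in O(\Sigma)$ for some $\Sigma\supseteq T$.*
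- *$T$* objects to *$S$ if every set prevailing over $T$ includes a support which clashes with $T$ and is not included in $S$.*
- *An* odd cycle *is a sequence $(T_0,\ldots,T_{k-1})$ of supports, with $k\geq1$ odd, such that each $T_i$ clashes with $T_{i+1}$. Indices are taken modulo $k$.*

Thus $T$ objects to $S$ when the operator has never discarded $T$ without using some opposition that $S$ lacks. Every output is clash-free. If $S$ prevails over $T$, then $T$ does not object to $S$.

**Definition 6** (Postulates).

- **Justification.** *If $S\in O(\Sigma)$ and $\varphi\in\Sigma\setminus S$, then some support included in $S$ clashes with $\{\varphi\}$.*
- **Objection.** *If $S\subseteq\Sigma$ is clash-free and $S\notin O(\Sigma)$, then some support $T\subseteq\Sigma$ with $T\not\subseteq S$ objects to $S$.*
- **Decisiveness.** *If $O(\Sigma)=\emptyset$, then there is an odd cycle of supports included in $\Sigma$.*

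**Example 1.** The *maxi-card operator* returns the consistent subsets of greatest cardinality. It rejects $S=\{p\}$ in $\Sigma=\{p,\neg p,\neg p\wedge q\}$. In the minimal setting, the supports included in $\Sigma$ but not in $S$ are $\{\neg p\}$ and $\{\neg p\wedge q\}$. The set $S$ prevails over each of them, in a two-element knowledge base. Hence Objection fails.

In the liberal setting, $T=\{\neg p,\neg p\wedge q\}$ is also a support. A set prevailing over $T$ is itself a support clashing with $T$, and it has at least two elements. So $T$ objects to $S$.

## 4. Properties of Realisable Operators

### 4.1 Necessity of the Postulates

**Proposition 1.** *If $\mathcal R$ realises $O$ under a semantics of Definition 3 and $a\mathcal Rb$, then $\mathtt{Supp}(a)$ and $\mathtt{Supp}(b)$ clash.*

*Proof.* Otherwise both supports are included in an output $S$, and the extension $\mathtt{Arg}(S)$ is not conflict-free. □

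**Proposition 2.** *An operator realisable under stable semantics satisfies Justification, Objection and Decisiveness.*

*Proof.* Let $\mathcal R$ realise $O$.

If $S\in O(\Sigma)$ and $\varphi\in\Sigma\setminus S$, then $\mathtt{Arg}(S)$ attacks $(\{\varphi\},\varphi)$. Proposition 1 gives Justification.

Let $S\subseteq\Sigma$ be clash-free, with $S\notin O(\Sigma)$. By Proposition 1, $\mathtt{Arg}(S)$ is conflict-free. As it is not stable, it fails to attack some $b\in\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(S)$. Put $T=\mathtt{Supp}(b)$. If $S'$ prevails over $T$, then some $a\in\mathtt{Arg}(S')$ attacks $b$. The support of $a$ clashes with $T$, and it is not included in $S$ by the choice of $b$. So $T$ objects to $S$.

Finally, suppose that the supports included in $\Sigma$ form no odd cycle. They can then be split into two classes with no clash inside a class. By Proposition 1, $\mathtt{Arg}(\Sigma)$ splits into two conflict-free sets. Lemma 1, applied to the empty set, gives a stable extension. Hence $O(\Sigma)\neq\emptyset$. □

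### 4.2 Selection Operators

For selection operators, only one postulate needs checking.

**Proposition 3.** *Let $O$ be a selection operator. Two supports clash if and only if their union is inconsistent. Justification and Decisiveness hold. Objection holds provided it holds for the sets $S\in\mathtt{MC}(\Sigma)$.*

*Proof.* Outputs are consistent, and every consistent $S$ is an output because $O(S)=\{S\}$. This gives the first claim. Justification follows from maximality and (S3). Decisiveness is vacuous.

Let $S\subseteq\Sigma$ be clash-free. If $S$ were inconsistent, we could take $S'\in\mathtt{MC}(S)$ and $\varphi\in S\setminus S'$, and by (S3) a support included in $S'$ would clash with $\{\varphi\}$. So $S$ is consistent. If $S\notin\mathtt{MC}(\Sigma)$, choose $\varphi\in\Sigma\setminus S$ consistent with $S$. No support included in $S$ clashes with $\{\varphi\}$, so by Justification $\{\varphi\}$ objects to $S$. □

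The pattern of Example 1 rules out every semantics at once.

**Proposition 4.** *Let $O$ be a selection operator and $S\cup\{\alpha,\beta\}$ a knowledge base. Suppose that each of $\alpha,\beta$ is inconsistent with each member of $S$, and that $\{\alpha,\beta\}$ is not a support. If*
$$O(S\cup\{\alpha\})=\{S,\{\alpha\}\},\qquad O(S\cup\{\beta\})=\{S,\{\beta\}\},\qquad S\notin O(S\cup\{\alpha,\beta\}),$$
*then $O$ is realisable under no semantics of Definition 3.*

*Proof.* Grounded and ideal semantics return one extension, whereas $O(S\cup\{\alpha\})$ has two members. Suppose that $\mathcal R$ realises $O$ under $x\in\{s,ss,p,c\}$.

Every support included in $S\cup\{\alpha\}$ is included in $S$ or equals $\{\alpha\}$. So the two extensions $\mathtt{Arg}(S)$ and $\mathtt{Arg}(\{\alpha\})$ cover $\mathcal F_{S\cup\{\alpha\}}$. By Lemma 1, $\mathtt{Arg}(S)$ is included in a stable extension. That extension is an $x$-extension, so it is $\mathtt{Arg}(S)$ itself. Hence $\mathtt{Arg}(S)$ attacks every argument with support $\{\alpha\}$. The same holds for $\{\beta\}$.

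These are the only supports included in $S\cup\{\alpha,\beta\}$ but not in $S$. So $\mathtt{Arg}(S)$ is stable in $\mathcal F_{S\cup\{\alpha,\beta\}}$, and is therefore an $x$-extension. This is a contradiction. □

## 5. Identifying the Class of Realisable Operators

**Theorem 1.** *An operator $O$ is realisable under stable semantics if and only if it satisfies Justification, Objection and Decisiveness. If it satisfies them and $O(\Sigma)\neq\emptyset$ for every $\Sigma$, then one attack relation realises $O$ under stable, semi-stable and preferred semantics.*

Necessity is Proposition 2. In the next two subsections, $O$ satisfies the three postulates.

### 5.1 The Attack Relation

The *roles available to a support $T$* are:

- *judge* and *advocate*;
- *$S$-objector*, for each knowledge base $S$ to which $T$ objects;
- *$(w,i)$-sentinel*, for each odd cycle $w=(T_0,\ldots,T_{k-1})$ and each $i$ with $T_i=T$.

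There are countably many such roles. By (S2), we can give each argument exactly one role available to its support, so that every role available to a support is taken by some argument with that support. We fix this assignment once, independently of any knowledge base.

Say that a support $U$ *excludes* a support $T$ if $U$ clashes with $\{\varphi\}$ for some $\varphi\in T$. In that case $U$ also clashes with $T$.

**Definition 7** (The relation $\mathcal R_O$). *Let $a$ have support $U$ and $b$ have support $T$. Then $a\mathcal R_Ob$ if and only if one of the following holds:*

- **(R1)** *$a$ is a judge, $b$ is not an objector, and $U$ excludes $T$;*
- **(R2)** *$a$ is an advocate, $b$ is an $S$-objector, $U$ clashes with $T$, and $U\not\subseteq S$;*
- **(R3)** *$a$ is an objector, $b$ is a judge, and $T$ excludes $U$;*
- **(R4)** *$a$ is a $(w,i)$-sentinel and $b$ is a $(w,i+1)$-sentinel.*

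Objectors prevent rejected sets from being stable. The circuit from judges to advocates to objectors and back to judges eliminates extensions that are not generated by an output. Sentinels matter only if $O$ takes the value $\emptyset$.

We will use the following consequences of the definition. Every attack joins clashing supports. Advocates are attacked only by judges. Objectors are attacked only by advocates. Judges are attacked only by judges and objectors.

### 5.2 Sufficiency of the Postulates

All systems in this subsection use $\mathcal R_O$.

**Lemma 2.** *If $S\in O(\Sigma)$, then $\mathtt{Arg}(S)$ is stable in $\mathcal F_\Sigma$. More precisely, each $b\in\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(S)$ is attacked by an advocate of $\mathtt{Arg}(S)$ if $b$ is an objector, and by a judge of $\mathtt{Arg}(S)$ otherwise.*

*Proof.* $S$ is clash-free, so $\mathtt{Arg}(S)$ is conflict-free. Let $T=\mathtt{Supp}(b)$. Then $S$ prevails over $T$.

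If $b$ is an $S_0$-objector, then $T$ objects to $S_0$. So $S$ includes a support $U\not\subseteq S_0$ which clashes with $T$. An advocate with support $U$ attacks $b$ by (R2).

Otherwise, choose $\varphi\in T\setminus S$. By Justification, some support $U\subseteq S$ clashes with $\{\varphi\}$. A judge with support $U$ attacks $b$ by (R1). □

**Lemma 3.** *If $S\subseteq\Sigma$ is clash-free and $\mathtt{Arg}(S)$ is stable in $\mathcal F_\Sigma$, then $S\in O(\Sigma)$.*

*Proof.* Otherwise, some support $T\subseteq\Sigma$ with $T\not\subseteq S$ objects to $S$. An $S$-objector with support $T$ lies outside $\mathtt{Arg}(S)$. By (R2), none of its attackers has its support included in $S$. This contradicts stability. □

It remains to show that there are no other extensions. For an admissible set $\mathcal E$ of $\mathcal F_\Sigma$, let
$$\Sigma_{\mathcal E}=\{\varphi\in\Sigma\mid\text{no judge of }\mathcal E\text{ has a support clashing with }\{\varphi\}\}.$$

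**Lemma 4.** *Let $\mathcal E$ be admissible in $\mathcal F_\Sigma$. Then:*

1. *$\mathcal E$ attacks every argument of $\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(\Sigma_{\mathcal E})$, and hence $\mathcal E\subseteq\mathtt{Arg}(\Sigma_{\mathcal E})$;*
2. *no judge of $\mathcal E$ attacks an argument of $\mathtt{Arg}(\Sigma_{\mathcal E})$.*

*Proof.* Let $b\in\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(\Sigma_{\mathcal E})$. The support of some judge $j\in\mathcal E$ excludes $\mathtt{Supp}(b)$. If $b$ is not an objector, $j$ attacks $b$ by (R1). If it is, $b$ attacks $j$ by (R3), and $\mathcal E$ attacks $b$ by admissibility. The inclusion follows from conflict-freeness. The second item holds because judges attack only through (R1). □

The next lemma is the central step. It applies the operator to $\Sigma_{\mathcal E}$ instead of $\Sigma$.

**Lemma 5.** *If $\mathcal E$ is admissible in $\mathcal F_\Sigma$ and $W\in O(\Sigma_{\mathcal E})$, then $\mathcal E\subseteq\mathtt{Arg}(W)$ and $W\in O(\Sigma)$.*

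*Proof.* By Lemma 4, $\mathcal E\subseteq\mathtt{Arg}(\Sigma_{\mathcal E})$, and no judge of $\mathcal E$ attacks a member of $\mathtt{Arg}(W)$. We use Lemma 2 for $W\in O(\Sigma_{\mathcal E})$ and proceed in four steps.

(i) *$\mathcal E$ attacks no advocate of $\mathtt{Arg}(W)$.* Indeed, only judges attack advocates.

(ii) *Every objector of $\mathcal E$ is in $\mathtt{Arg}(W)$.* Otherwise, by Lemma 2, an advocate of $\mathtt{Arg}(W)$ attacks it. By (i), $\mathcal E$ does not defend it.

(iii) *$\mathcal E$ attacks no judge of $\mathtt{Arg}(W)$.* An attacker in $\mathcal E$ would have to be an objector. By (ii), it would belong to $\mathtt{Arg}(W)$, which is conflict-free.

(iv) *Every other member of $\mathcal E$ is in $\mathtt{Arg}(W)$.* Otherwise, by Lemma 2, a judge of $\mathtt{Arg}(W)$ attacks it. By (iii), $\mathcal E$ does not defend it.

So $\mathcal E\subseteq\mathtt{Arg}(W)$. The conflict-free set $\mathtt{Arg}(W)$ attacks the rest of $\mathtt{Arg}(\Sigma_{\mathcal E})$ by Lemma 2. Since it includes $\mathcal E$, it attacks all of $\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(\Sigma_{\mathcal E})$ by Lemma 4. It is therefore stable in $\mathcal F_\Sigma$. As $W$ is an output, it is clash-free, and Lemma 3 gives $W\in O(\Sigma)$. □

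**Lemma 6.** *If $\mathcal E$ is stable in $\mathcal F_\Sigma$, then $O(\Sigma_{\mathcal E})\neq\emptyset$.*

*Proof.* Otherwise, Decisiveness gives an odd cycle $w$ of supports included in $\Sigma_{\mathcal E}$. Let $P_i$ be the set of $(w,i)$-sentinels. It is a non-empty subset of $\mathtt{Arg}(\Sigma_{\mathcal E})$.

Each member of $P_{i+1}$ is attacked by every member of $P_i$. Its other attackers are judges, and by Lemma 4 none of them is in $\mathcal E$. An argument belongs to a stable extension exactly when the extension does not attack it. So $\mathcal E$ meets $P_{i+1}$ if and only if it does not meet $P_i$. This is impossible around a cycle of odd length. □

*Proof of Theorem 1.* By Lemma 2, each $S\in O(\Sigma)$ gives a stable extension. Conversely, let $\mathcal E$ be stable. By Lemmas 6 and 5, $\mathcal E\subseteq\mathtt{Arg}(W)$ for some $W\in O(\Sigma)$. Since $\mathcal E$ is a maximal conflict-free set, equality holds. So $\mathcal R_O$ realises $O$ under stable semantics.

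Suppose that $O$ never takes the value $\emptyset$. Then Lemma 5 applies to every admissible set, so every preferred extension is stable. Stable extensions exist, so they also coincide with the semi-stable ones. □

### 5.3 Instantiations Yielding Consistent Results

We now start from attack relations instead of operators.

**Definition 8** (Sound). *An attack relation is* sound *if it is conflict-dependent and, for every $\Sigma$, the system $\mathcal F_\Sigma$ has a stable extension and all its stable extensions have consistent bases.*

Existence is required because, without extensions, every formula would be sceptically accepted.

**Theorem 2.** *Under stable semantics, every sound relation realises a selection operator satisfying Objection, and every such operator is realised by a sound relation.*

*Proof.* Let $\mathcal R$ be sound and $\mathcal E$ be stable in $\mathcal F_\Sigma$. Choose $S\in\mathtt{MC}(\Sigma)$ including $\mathtt{Base}(\mathcal E)$. By conflict-dependence, $\mathtt{Arg}(S)$ is conflict-free. It includes $\mathcal E$, so it equals $\mathcal E$. Thus $\mathcal R$ realises a selection operator, which satisfies Objection by Proposition 2.

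Conversely, let $O$ be a selection operator satisfying Objection. By Proposition 3, it satisfies all three postulates, so $\mathcal R_O$ realises it. Clashing supports are jointly inconsistent, so $\mathcal R_O$ is conflict-dependent and hence sound. □

This also identifies the *logics* that sound relations express. Say that $\alpha$ is a sceptical consequence of $\Sigma$ if every stable extension of $\mathcal F_\Sigma$ contains an argument with conclusion $\alpha$.

**Corollary 1.** *Let $C$ map knowledge bases to sets of formulae, and put $O_C(\Sigma)=\{S\in\mathtt{MC}(\Sigma)\mid\neg\bigwedge S\notin C(\Sigma)\}$. Then $C$ gives the sceptical consequences of some sound relation if and only if $O_C$ is a selection operator satisfying Objection and, for every $\Sigma$,*
$$C(\Sigma)=\{\alpha\mid S\vdash\alpha\text{ for all }S\in O_C(\Sigma)\}.$$

*Proof.* For consistent $S$, the conclusions of $\mathtt{Arg}(S)$ are the consequences of $S$. Distinct members of $\mathtt{MC}(\Sigma)$ are jointly inconsistent. So if $C$ gives the common consequences of the sets chosen by a selection operator $O$, then $O=O_C$. Now apply Theorem 2. □

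The characterisation of selection operators extends to other semantics if the attack relation does not ignore the refutation of a premise.

**Definition 9** (Vigilant). *An attack relation is* vigilant *if, whenever a support $U$ entails $\neg\varphi$ for some $\varphi\in\mathtt{Supp}(b)$, some member of $\mathtt{Arg}(U)$ attacks $b$ or is attacked by $b$.*

For example, direct undercut, where $a$ attacks $b$ if its conclusion is equivalent to the negation of a premise of $b$, is vigilant. So is every relation including it.

**Corollary 2.** *Let $O$ be a selection operator and $x\in\{s,ss,p\}$. Some vigilant relation realises $O$ under $x$ if and only if $O$ satisfies Objection. Some vigilant relation realises $O$ under ideal semantics if and only if $O$ satisfies Objection and always returns exactly one set.*

*Proof.* If $O$ satisfies Objection, then $\mathcal R_O$ realises it under $x$, and it is vigilant by (R1) and (R3). If $O$ always returns one set, the unique preferred extension is the ideal one.

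Conversely, let a vigilant $\mathcal R$ realise $O$ under one of the four semantics. Let $S\in O(\Sigma)$ and $b\in\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(S)$. By maximality and (S3), a support included in $S$ refutes a premise of $b$. By vigilance and admissibility, $\mathtt{Arg}(S)$ attacks $b$. So $\mathtt{Arg}(S)$ is stable.

There are no other stable extensions. For $x\in\{s,ss,p\}$, this is because each is an $x$-extension. In the ideal case, $O(\Sigma)=\{S\}$, and each stable extension includes $\mathtt{Arg}(S)$ and so equals it. Hence $\mathcal R$ realises $O$ under stable semantics, and Proposition 2 applies. □

The relation $\mathcal R_O$ distinguishes arguments that share a support. Vesic (2013) showed that this is unnecessary for $\mathtt{MC}$. In general it is unavoidable.

**Example 2.** In the minimal setting, let $O(\Sigma)$ contain those $S\in\mathtt{MC}(\Sigma)$ for which $\neg p\in\Sigma\setminus S$ implies $\{p,p\wedge q\}\subseteq S$. This is a selection operator. The support $\{\neg p\}$ objects to every rejected maximal consistent set, so $O$ is realisable under stable semantics.

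Suppose that a relation depending only on supports realises it. Since $\{p,p\wedge q\}$ prevails over $\{\neg p\}$, there is $U\in\{\{p\},\{p\wedge q\}\}$ such that $\mathtt{Arg}(U)$ attacks all arguments with support $\{\neg p\}$. Then $U\in O(U\cup\{\neg p\})$, which is false.

## 6. Particular Operators and Realisability

Many known operators keep the best consistent subsets according to some criterion.

**Definition 10** (Comparison). *A comparison is an acyclic relation $>$ on consistent knowledge bases such that:*

- **(C1)** *if $T\supsetneq S$, then $T>S$;*
- **(C2)** *if $T>S$, $\;T\setminus S\subseteq T'\setminus S'$ and $S'\setminus T'\subseteq S\setminus T$, then $T'>S'$.*

*$\mathtt{Opt}_>(\Sigma)$ contains the consistent $S\subseteq\Sigma$ for which no consistent $T\subseteq\Sigma$ satisfies $T>S$. $\mathtt{Loc}_>(\Sigma)$ is defined likewise, considering only those $T$ for which $T\setminus S$ is a support.*

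Both are selection operators, and $\mathtt{Opt}_>(\Sigma)\subseteq\mathtt{Loc}_>(\Sigma)$.

**Definition 11** (Operators). *Fix positive weights on formulae, levels $0,1,2,\ldots$ on formulae, or an acyclic priority relation $\succ$ on formulae, as appropriate. The following operators are $\mathtt{Opt}_>$, where $T>S$ means:*

- maxi-card: *$|T|>|S|$;*
- maxi-weight: *$T$ has greater total weight than $S$;*
- lexicographic: *$T$ has more formulae than $S$ at some level, and equally many at each earlier level;*
- Pareto: *some $\alpha\in T\setminus S$ satisfies $\alpha\succ\beta$ for all $\beta\in S\setminus T$;*
- global: *$T\neq S$, and for each $\beta\in S\setminus T$ some $\alpha\in T\setminus S$ satisfies $\alpha\succ\beta$.*

*The* completion *operator returns the sets obtained by listing $\Sigma$ so that $\alpha$ precedes $\beta$ whenever $\alpha\succ\beta$, and keeping each formula that is consistent with those already kept.*

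For the lexicographic operator, see Benferhat, Cayrol, Dubois, Lang, and Prade (1993). The last three are the optimal repairs of Staworko, Chomicki, and Marcinkowski (2012). The completion operator goes back to Brewka (1989).

Conditions (C1) and (C2) are immediate for the five relations, and the first three are clearly acyclic. For the other two, list the formulae occurring in a putative cycle in an order respecting $\succ$. Whenever $T>S$, the first formula on which $T$ and $S$ differ belongs to $T$. So no cycle exists.

We first determine the closest realisable enlargement of $\mathtt{Opt}_>$.

**Proposition 5.** *Let $>$ be a comparison. Then $\mathtt{Loc}_>$ is realisable under stable, semi-stable and preferred semantics. If $O$ is realisable under stable semantics and $\mathtt{Opt}_>(\Sigma)\subseteq O(\Sigma)$ for all $\Sigma$, then $\mathtt{Loc}_>(\Sigma)\subseteq O(\Sigma)$ for all $\Sigma$. In particular, $\mathtt{Opt}_>$ is realisable under stable semantics if and only if it equals $\mathtt{Loc}_>$.*

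*Proof.* We check Objection using Proposition 3. Let $S\in\mathtt{MC}(\Sigma)\setminus\mathtt{Loc}_>(\Sigma)$. Choose a consistent $T\subseteq\Sigma$ such that $T>S$ and $Y=T\setminus S$ is a support. By (C1) and acyclicity, $Y\neq\emptyset$. Put $X=S\setminus T$.

Suppose that $Y$ does not object to $S$. Then there is $S'\in\mathtt{Loc}_>(\Sigma')$, with $Y\subseteq\Sigma'$ and $Y\not\subseteq S'$, such that

$(*)$ every support included in $S'$ and inconsistent with $Y$ is included in $S$.

By maximality, $S'$ is inconsistent with $Y$. By (S3) and $(*)$, $S$ therefore entails every member of $S'$. As $S$ is consistent and refutes every member of $Y$, we get $S'\cap Y=\emptyset$.

Put $T'=(S'\setminus X)\cup Y$. If $T'$ were inconsistent, (S3) would give a support $U\subseteq S'\setminus X$ inconsistent with $Y$. By $(*)$, we would have $U\subseteq S\setminus X$, so $U\cup Y\subseteq T$, although $T$ is consistent. So $T'$ is consistent. Moreover, $T'\setminus S'=Y$ and $S'\setminus T'\subseteq X$. By (C2), $T'>S'$, contradicting $S'\in\mathtt{Loc}_>(\Sigma')$. Theorem 1 now gives the first claim.

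For the second, let $S\in\mathtt{Loc}_>(\Sigma)$. For every support $Y\subseteq\Sigma$, (S1) gives $S\in\mathtt{Opt}_>(S\cup Y)\subseteq O(S\cup Y)$. So $S$ is an output of $O$, and it prevails over every support $Y\subseteq\Sigma$ not included in it. No such $Y$ objects to $S$. Since $O$ satisfies Objection, $S\in O(\Sigma)$. □

**Example 3.** For cardinality in the minimal setting, $\mathtt{Loc}_>$ is a realisable operator which uses no priorities and differs from $\mathtt{MC}$. On $\{p,\ \neg p\wedge q,\ \neg p\wedge r\}$, it returns only $\{\neg p\wedge q,\ \neg p\wedge r\}$.

In the liberal setting, $\mathtt{Loc}_>=\mathtt{Opt}_>$, and roles are not needed. Say that $U$ *refutes* $T$ if $U\cup\{\varphi\}$ is inconsistent for some $\varphi\in T$. The next relation combines the big argument attack (Vesic, 2013, who credits van der Torre) with the reversal of attacks on stronger arguments (Amgoud & Vesic, 2014).

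**Proposition 6.** *In the liberal setting, let $>$ be a comparison. Let an argument with support $U$ attack one with support $T$ if and only if*

- *$U$ refutes $T$ and not $T>U$, or*
- *$T$ refutes $U$ and $U>T$.*

*This relation realises $\mathtt{Opt}_>$ under stable, semi-stable and preferred semantics.*

*Proof.* The relation is conflict-dependent. If $W\in\mathtt{Opt}_>(\Sigma)$, any argument with support $W$ attacks all of $\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(W)$ by the first clause. So $\mathtt{Arg}(W)$ is stable.

Let $\mathcal E$ be admissible in $\mathcal F_\Sigma$. Let $\Sigma'$ consist of the formulae of $\Sigma$ that are consistent with the support of each member of $\mathcal E$. Every argument of $\mathtt{Arg}(\Sigma)\setminus\mathtt{Arg}(\Sigma')$ attacks or is attacked by a member of $\mathcal E$, and so is attacked by $\mathcal E$. Hence $\mathcal E\subseteq\mathtt{Arg}(\Sigma')$.

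Take $W\in\mathtt{Opt}_>(\Sigma')$ and an argument $a$ with support $W$. No member of $\mathcal E$ attacks $a$: the first clause fails because $W\subseteq\Sigma'$, and the second because $W$ is optimal. As $a$ attacks all of $\mathtt{Arg}(\Sigma')\setminus\mathtt{Arg}(W)$, admissibility gives $\mathcal E\subseteq\mathtt{Arg}(W)$. It follows that $\mathtt{Arg}(W)$ is stable in $\mathcal F_\Sigma$.

Suppose that $T>W$ for some consistent $T\subseteq\Sigma$. By (C2), $T>U$ for every $U\subseteq W$. By acyclicity, $T\not\subseteq W$, and neither clause lets $\mathtt{Arg}(W)$ attack an argument with support $T$. This contradicts stability, so $W\in\mathtt{Opt}_>(\Sigma)$.

Thus every admissible set is included in a stable extension $\mathtt{Arg}(W)$ with $W\in\mathtt{Opt}_>(\Sigma)$. The claim follows for all three semantics. □

We can now classify the operators of Definition 11. Below, "yes" means that for every choice of parameters, one relation realises the operator under stable, semi-stable and preferred semantics. "No" means that for some choice of parameters, no relation realises it under any semantics of Definition 3.

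**Proposition 7.** *The following table holds.*

| Operator | Minimal setting | Liberal setting |
|---|---|---|
| Pareto | yes | yes |
| maxi-card, maxi-weight, lexicographic | no | yes |
| global | no | yes |
| completion | no | no |

*Proof.* The positive entries for the liberal setting follow from Proposition 6. For Pareto, if $\alpha$ witnesses $T>S$, then $(S\cap T)\cup\{\alpha\}>S$. So $\mathtt{Opt}_>=\mathtt{Loc}_>$, and Proposition 5 applies. The negative entries use Proposition 4.

For maxi-card, take $S=\{p\}$, $\alpha=\neg p$ and $\beta=\neg p\wedge q$, as in Example 1. Constant weights or levels reduce maxi-weight and lexicographic to this case.

For global, take the same $\alpha,\beta$ and $S=\{p,p\wedge q\}$. Let the only priorities be $\alpha\succ p$ and $\beta\succ p\wedge q$. Then $S$ is incomparable with $\{\alpha\}$ and with $\{\beta\}$, while $\{\alpha,\beta\}>S$.

For completion, use the same data with $\alpha=\neg p\wedge\neg q$. Now $\{\alpha,\beta\}$ is inconsistent, so it is a support in neither setting. The lists $(p\wedge q,\alpha,p)$ and $(p,\beta,p\wedge q)$ both yield $S$. Lists beginning with $\alpha$ or $\beta$ yield $\{\alpha\}$ or $\{\beta\}$. Every permitted list of $S\cup\{\alpha,\beta\}$ begins with $\alpha$ or $\beta$, so none yields $S$. □

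## 7. Discussion, Related and Future Work

We have characterised the operators realisable under stable semantics and the behaviours of all sound attack relations. These results bear on the objection that logic-based argumentation merely recomputes maximal consistent subsets. Sound relations do select among those subsets, but they can make any selection satisfying Objection. The results also show that minimality of supports has an expressive cost, since it decides whether several standard operators are realisable.

The closest work is that of Vesic (2013), from whom we take the setting and the question. Gorogiannis and Hunter (2011) and Arieli, Borg, and Straßer (2021) analyse the results produced by given families of attack relations, whereas Theorem 1 ranges over all relations. The first step of Theorem 2, that consistent stable extensions come from maximal consistent subsets, is essentially due to Amgoud and Besnard (2013). Vesic and van der Torre (2012) give consistent instantiations that differ from $\mathtt{MC}$. Their concrete example uses the sizes of the minimal inconsistent subsets containing a formula, which vary with $\Sigma$. Our negative results do not concern relations that vary in this way.

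Correspondences for totally preordered priorities are due to Amgoud and Vesic (2010) and Modgil and Prakken (2013). Bienvenu and Bourgaux (2020) show that Pareto-optimal repairs are the stable extensions of a framework with collective attacks, and the Pareto row of our table is a counterpart of their result. They note that globally optimal and completion-optimal repairs had no analogue in argumentation. Proposition 6 provides one for the former. Its proof uses only that subsets of consistent sets are consistent, so it applies to their setting, at the price of one argument per consistent set of facts.

Dunne, Dvořák, Linsbichler, and Woltran (2015) characterise the extension sets of a single abstract framework. Our notion of clash follows their use of pairs of jointly accepted arguments, and Justification is analogous to their tightness condition. Baumann, Dvořák, Linsbichler, Strass, and Woltran (2014) study realisation without auxiliary arguments. Our problem differs in that the arguments are prescribed and one relation must serve all knowledge bases. Objection resembles Maskin's (1999) monotonicity condition in implementation theory: an outcome must be chosen unless some challenge to it has become stronger.

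Several questions remain. We do not characterise realisability under grounded or complete semantics. For preferred, semi-stable and ideal semantics, our exact characterisation is limited to selection operators and vigilant relations. Finally, $\mathcal R_O$ uses conclusions as labels, and we make no claim that it is decidable. Example 2 shows that conclusions cannot always be ignored, while Proposition 6 gives a large family for which they can. It would be useful to know exactly which operators are realised by relations depending only on supports.
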